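# Exact moment reachable sets of controlled reaction networks: fully actuated bimolecular networks and single-input birth–death processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which combinations of mean and variance of a species can be produced by open-loop signals, starting from the empty state, in stochastic reaction networks whose moment equations need not be closed.

We first consider mass action networks with at most two reactants and two products per reaction, and with inflows of single molecules. From the types of the reactions alone we derive bounds on the variance that hold for every signal. These bounds describe the closure of the reachable set exactly when the horizon is free and the network is fully actuated: every reaction has its own signal, all monomolecular reactions are present, and three species take part in no other reaction. Only seven sets occur. The infimum of the Fano factor is $1$, $1/2$ or $0$, and its supremum is $1$, $2$ or $\infty$. In such a network, any second-order reaction other than $2X\to X$, $2X\to\emptyset$ and $X+Y\to\emptyset$ makes every distribution of the species with finite moments approximately reachable.

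We then consider one species, with a bounded signal on its production and a nondecreasing convex or concave degradation propensity. For every horizon, the reachable set is filled by single pulses and delimited by signals with one switch. For mass action degradation of order $\kappa\ge2$, one molecule at a time, the infimum of the Fano factor over all amplitudes and horizons tends to $1/(2\kappa-1)$ as the mean grows.

## I. Introduction

Light-responsive circuits allow an experimenter to vary reaction rates inside living cells [2], and the timing of the stimulus affects the variability of a population as well as its average [3]. All cells receive the same signal, so the signal cannot correct the fluctuations of an individual cell. Parise, Valcher and Lygeros [1] asked which moments such a signal can produce, and developed numerical approximations of the set of attainable mean–variance pairs.

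For nonlinear propensities this is a reachability problem for an infinite dimensional system. The method of [1] then gives a convex outer approximation, for moments conditioned on a finite set of states and for given parameters and switching instants. It leaves open the following question:

> *Which constraints on the noise are imposed by the reactions themselves, whatever signal is applied?*

We give exact answers in two cases, always starting from the empty state.

1. **Bimolecular mass action networks with single-molecule inflows.** We derive a lower and an upper bound on the variance from the list of reaction types. For fully actuated networks with free horizon, there is no other constraint on the closure of the reachable set (Theorem 1). Moreover, with three exceptions, one second-order reaction lets such a network approximate every distribution of a species with finite moments.
2. **One species with one bounded input on its production.** If degradation is nondecreasing and convex or concave, we determine the reachable set at every fixed horizon (Theorem 2). This gives a sharp noise floor for mass action degradation (Corollary 1).

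We also obtain consequences for the second problem of [1], which is to maximize the probability that a single cell ends in a target set.

Full actuation is an idealization, and we do not bound the length of the signals that it requires. The bounds hold without it. Its role is to show that no better bound follows from the reaction types.

#### Comparison with the literature

Numerical approximations of moment reachable sets are given in [1], [4]. Monomolecular networks are solved in [5]: from the empty state they produce only Poisson laws. The limits on noise suppression in [6], [7] concern stationary fluctuations under feedback. Networks realizing arbitrary distributions are constructed in [8], [9], but there the network is designed for the target. Here one fixed network serves all targets and only the signal changes. In this respect Theorem 1 resembles the universality of linear quantum optics with one nonlinearity [10], although reactions cannot be run backwards and the proofs are different. To our knowledge, Theorems 1 and 2 are new.

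Several ingredients are classical. Thinning, parity and negative correlation for coalescing and annihilating particles appear in [11]–[13]. Property (P) below is in the spirit of the variance drop lemma [14]. Producing one molecule by coalescence is the leader election of [15], and one of our constructions imitates heralded photon sources [16]. Section VI uses total positivity [17]. The fluctuations of a death process started from infinity are known [18], [19]; what we add is that no production signal does better.

#### Outline

Section II introduces the model. Section III proves the bounds and Section IV constructs the signals. Section V combines them into the classification. Section VI treats the single input case and Section VII single cells. Section VIII illustrates the results on gene expression.

#### Notation

We write $\mathbb N=\{0,1,\dots\}$, $(n)_j=n(n-1)\cdots(n-j+1)$ and $\nabla g(n)=g(n+1)-g(n)$. For $z\in\mathbb N^S$, $|z|$ is the sum of its entries. The variance is denoted by $\mathbb V$, and the Fano factor is the variance divided by the mean. With $\{\mu\}$ the fractional part of $\mu$, we set
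$$\varphi(\mu):=\{\mu\}(1-\{\mu\}).$$

## II. Controlled reaction networks

### A. The model

Let $Z(t)\in\mathbb N^S$ count the molecules of $S$ species. Reaction $r$ replaces the reactants $\nu'_r\in\mathbb N^S$ by the products $\nu''_r\neq\nu'_r$ at rate
$$u_r(t)\,\theta_r\prod_{s=1}^S (Z_s(t))_{\nu'_{sr}},$$
where $\theta_r>0$ and the signal $u_r:[0,T]\to[0,1]$ is deterministic and measurable. An uncontrolled reaction has $u_r\equiv1$.

**Assumption 1.** $Z(0)=0$. Every reaction has at most two reactant molecules and at most two product molecules. A reaction without reactants has one product molecule.

With $X,Y,W$ denoting distinct species, the possible reactions are as follows.

- *Monomolecular:* $\emptyset\to X$, $X\to\emptyset$ and $X\to Y$.
- *Branching:* replication $X\to2X$, catalysis $X\to X+Y$, and splitting $X\to2Y$ or $X\to Y+W$.
- *Second order:* coalescence $2X\to X$, self-annihilation $2X\to\emptyset$, mutual annihilation $X+Y\to\emptyset$, and all the remaining ones, which we call *ordinary*.

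The total $|Z(t)|$ is dominated by a linear birth process with immigration. Hence the chain does not explode, and the transition kernel $\Pi$ of any signal satisfies
$$\sum_{z'}\Pi(z,z')(1+|z'|)^j\le c_j(1+|z|)^j,\qquad j\in\mathbb N, \tag{1}$$
with constants $c_j$ independent of $z$.

### B. The reachable set

We say that laws $p_n$ converge to $p$ *with all moments* if $\sum_z(1+|z|)^j|p_n(z)-p(z)|\to0$ for every $j$. The species of interest is $Z_1$, and we set
$$\mu:=\mathbb E[Z_1(T)],\qquad v:=\mathbb V[Z_1(T)].$$

**Definition 1.** The *reachable set* $\mathcal R\subset\mathbb R^2$ is the closure of the set of pairs $(\mu,v)$ obtained from all horizons and signals. A law on $\mathbb N$ is *approximately reachable* if it is a limit, with all moments, of laws of $Z_1(T)$.

We need a product formula, which follows from the finite state projection argument [20].

**Lemma 1.** *Let $F$ generate a non-explosive chain on a countable set. Let $\Pi_h$ be Markov kernels with $\Pi_h=I+hF+o(h)$ entrywise. Then $\Pi_h^{\lfloor t/h\rfloor}(z,\cdot)\to e^{tF}(z,\cdot)$ in $\ell^1$ as $h\to0$, for every $z$.*

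*Proof.* For a finite set $J\ni z$, the powers $([\Pi_h]_J)^{\lfloor t/h\rfloor}$ of the principal submatrix converge to $e^{t[F]_J}$. These matrices are entrywise lower bounds for $\Pi_h^{\lfloor t/h\rfloor}$ and $e^{tF}$, respectively. By non-explosion, row $z$ of $e^{t[F]_J}$ has mass arbitrarily close to one when $J$ is large. The claim follows. ∎

The same truncation shows that the law of $Z(T)$, as an element of $\ell^1$, depends continuously on $u\in L^1$.

## III. Bounds valid for every signal

In this section only Assumption 1 is used. Reactions may be uncontrolled or may share a signal.

### A. The lower bound

We distinguish three cases.

- **(L1)** There is no second-order reaction. Set $\underline v(\mu):=\mu$.
- **(L2)** There are second-order reactions, and either (i) all are self-annihilations, or (ii) all are annihilations, self or mutual, and every branching reaction is a replication. Set $\underline v(\mu):=\mu/2+\varphi(2\mu)/4$.
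- **(L3)** All other networks. Set $\underline v(\mu):=\varphi(\mu)$.

A law is *half-thinned* if it is the law of a $\mathrm{Binomial}(L,1/2)$ variable, for some random $L\in\mathbb N$ with finite moments.

**Proposition 1.** *Under Assumption 1, every signal gives $v\ge\underline v(\mu)$. In case (L2)(ii), the law of $Z_1(T)$ is half-thinned.*

*Proof.* An integer variable $N$ with mean $\mu$ satisfies $\mathbb E[(N-\lfloor\mu\rfloor)(N-\lfloor\mu\rfloor-1)]\ge0$. This says that $\mathbb V[N]\ge\varphi(\mu)$, which settles (L3).

In case (L1), inflows form a Poisson process and found independent families. Let $\xi\in\mathbb N$ be the contribution of one family to $Z_1(T)$. Then $\mu$ and $v$ are the integrals of $\mathbb E[\xi]$ and $\mathbb E[\xi^2]$ against the inflow intensity, so $v\ge\mu$.

In case (L2)(i), form an auxiliary network by doubling the inflow rates and replacing each $2X\to\emptyset$ by $2X\to X$ at the same rate. Attach a bit to each of its molecules:

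- an inflowing molecule receives an independent fair bit;
- the products of a first-order reaction inherit the bit of the reactant;
- the product of a coalescence receives the sum modulo two of the two bits.

The molecules with bit $1$ evolve as the original network. Indeed, a coalescence removes two of them if both bits are $1$, and leaves their number unchanged otherwise.

Condition on the genealogy $\mathcal G$ of the auxiliary network, which is independent of the fair bits. Each final bit is then a linear form over $\mathbb F_2$ in the fair bits. Let $L$ be the number of final molecules of species $1$ whose form is nonzero. A nonzero form is a fair bit, and two nonzero forms are equal or independent. Therefore
$$\mathbb E[Z_1(T)\mid\mathcal G]=L/2,\qquad \mathbb V[Z_1(T)\mid\mathcal G]\ge L/4.$$
Since $\mathbb E[L]=2\mu$, we obtain
$$v\ge\tfrac14\mathbb E[L]+\tfrac14\mathbb V[L]\ge\tfrac12\mu+\tfrac14\varphi(2\mu). \tag{2}$$

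In case (L2)(ii), consider the generating function $\mathbb E[\prod_s x_s^{Z_s(t)}]$. Reaction $r$ contributes the operator $u_r\theta_r(x^{\nu''_r}-x^{\nu'_r})\partial^{\nu'_r}$ to its evolution. Substitute $x_s=2w_s-1$. The operators of conversions and degradations keep their form, while
$$
\begin{aligned}
x_i-1&=2(w_i-1),\\
(x_i^2-x_i)\partial_{x_i}&=\big[2(w_i^2-w_i)+(1-w_i)\big]\partial_{w_i},\\
(1-x_ix_j)\partial_{x_i}\partial_{x_j}&=\tfrac12\big[(w_i-w_iw_j)+(w_j-w_iw_j)\big]\partial_{w_i}\partial_{w_j}.
\end{aligned}
$$
The last identity also holds for $i=j$. The right-hand sides describe another network satisfying Assumption 1.

Keep each molecule of this second network with probability $1/2$. By the identities above, the resulting law solves the original master equation. That equation has a unique probability solution, by non-explosion. Hence the law of $Z_1(T)$ is half-thinned, and (2) applies again. ∎

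### B. The upper bound

We again distinguish three cases.

- **(U1)** There is no branching, and the second-order reactions, if any, are all coalescences or all self-annihilations. Set $\overline v(\mu):=\mu$.
- **(U2)** There is no branching, both coalescence and self-annihilation occur, and there is no other second-order reaction. Set $\overline v(\mu):=2\mu$.
- **(U3)** All other networks. Set $\overline v(\mu):=\infty$.

**Proposition 2.** *Under Assumption 1, every signal gives $v\le\overline v(\mu)$.*

*Proof.* Only networks of type (U1) or (U2) need to be considered. We identify two properties of the joint law that their dynamics preserve.

*Step 1: a variance inequality.* Say that a family of random vectors $(V_a)_{a=1}^K$ has property (P) if, for all bounded functions $f_a$,
$$\mathbb V\Big[\sum_a f_a(V_a)\Big]\le2\sum_a\mathbb V[f_a(V_a)]. \tag{P}$$
Independent families have (P). So do the indicators $V_a=\mathbf 1\{A=a\}$ of a random index $A$ with law $p$, because for all real $y_a$
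$$\mathbb V\Big[\sum_a y_aV_a\Big]=\sum_{a<b}p_ap_b(y_a-y_b)^2\le2\sum_ap_a(1-p_a)y_a^2.$$

We use the following *composition rule*. Suppose that $U=(U_a)$ has (P), that $(V_a)$ has (P) conditionally on $U$, and that the conditional law of $V_a$ depends only on $U_a$. Then $((U_a,V_a))_a$ has (P). To see this, write
$$\mathbb V\Big[\sum_af_a\Big]=\mathbb V\Big[\sum_a\mathbb E[f_a\mid U]\Big]+\mathbb E\,\mathbb V\Big[\sum_af_a\,\Big|\,U\Big].$$
Since $\mathbb E[f_a\mid U]$ is a function of $U_a$, (P) applies to both terms, and the two bounds add up to $2\sum_a\mathbb V[f_a]$. Adding one trial at a time, we conclude that multinomial counts have (P).

*Step 2: colourings.* A *colouring* gives each molecule, independently, one of finitely many colours, with probabilities that depend only on its species. Let $Z^a\in\mathbb N^S$ count the molecules of colour $a$. We say that a law has (P) if $(Z^a)_a$ has (P) for every colouring. We say that it has (N) if, for every colouring,
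$$\mathbb P[Z^1=0,\ Z^2=0]\le\mathbb P[Z^1=0]\,\mathbb P[Z^2=0]. \tag{N}$$
The empty state has both properties, and both pass to $\ell^1$ limits.

Running one inflow adds independent Poisson variables to the colours, which preserves both properties.

For one conversion or degradation, give each initial molecule the colour that it will have at the end, with an extra colour if it is degraded. This is a colouring of the initial state. Given its counts, the final counts of different colours are independent, and each depends only on the initial counts of the same colour. Thus (P) is preserved. So is (N), since an original colour is absent at the end exactly when it is absent at the start.

*Step 3: second-order reactions.* Consider the following *binning operation*. Throw the molecules of $X$ independently and uniformly into $M$ bins. A bin holding $j$ molecules returns $\min(j,1)$ molecules in the coalescing version, and $j\bmod2$ in the annihilating version.

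A bin returns at most one molecule, so we may colour the output by colouring the bins. Let $U_a$ be the number of bins of colour $a$; the vector $U$ is multinomial. Give each input molecule of $X$ the colour of its bin. Conditionally on $U$, this is a colouring of the input in which $X$ has colour probabilities $U_a/M$. The conditional law of its counts $V_a$ depends only on $U_a$.

Given $(U,V)$, the outputs of different colours are independent, and the law of the output of colour $a$ depends only on $(U_a,V_a)$. Two applications of the composition rule show that both versions preserve (P).

In the coalescing version, a colour is absent from the output exactly when it is absent from the input. If the input has (N), the probability that colours $1$ and $2$ are both absent is at most $\mathbb E[q_1(U_1)q_2(U_2)]$, where $q_a(U_a):=\mathbb P[V_a=0\mid U]$. Each $q_a$ is nonincreasing. Given $U_1$, the variable $U_2$ is binomial with $M-U_1$ trials, so $\mathbb E[q_2(U_2)\mid U_1]$ is nondecreasing in $U_1$. Chebyshev's association inequality gives $\mathbb E[q_1q_2]\le\mathbb E[q_1]\mathbb E[q_2]$. Hence this version preserves (N).

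*Step 4: conclusion.* With $M=\lceil1/(2\theta h)\rceil$ and $n$ molecules, exactly one pair shares a bin with probability $\theta h\,n(n-1)+o(h)$, and other collisions have probability $o(h)$. By Lemma 1 and continuity in $u$, the law of $Z(T)$ is an $\ell^1$ limit of laws built from the operations of Steps 2 and 3. It therefore has (P). It also has (N) if there is no annihilation.

Apply (P) to the uniform colouring with $K$ colours and to $f_a=Z^a_1$, which is allowed by truncation. This gives
$$v\le2\mu(K-1)/K+2v/K.$$
Letting $K\to\infty$ proves $v\le2\mu$.

If (N) holds, give the molecules of species $1$ the colours $1$ and $2$ with probability $x$ each, and give all remaining molecules a third colour. The generating function $G$ of $Z_1(T)$ then satisfies $G(1-2x)\le G(1-x)^2$. Comparing terms of order $x^2$ yields $G''(1)\le\mu^2$, that is, $v\le\mu$.

Finally, suppose that all second-order reactions are self-annihilations. By the proof of Proposition 1, $Z_1(T)$ has the law of $\mathrm{Binomial}(L,1/2)$, where $L$ comes from a network with only monomolecular reactions and coalescences. Hence $v-\mu=(\mathbb V[L]-\mathbb E[L])/4\le0$. ∎

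## IV. Constructing the external signals

Throughout this section we impose Assumption 1 and the following.

**Assumption 2 (Full actuation).** Every reaction has its own signal. The network contains all monomolecular reactions on its species. Three *storage species* $R,C,C'$ take part in no other reaction.

We accumulate the output in $R$. At the end we remove all other molecules and convert $R$ into $Z_1$. Species other than the storage species are empty between constructions.

### A. Available operations

Let $\mathcal P$ be the closure, with all moments, of the set of joint laws of $Z(T)$. An *operation* is a Markov kernel, possibly defined only on states where certain species are empty. It is *available* if it maps into $\mathcal P$ every law of $\mathcal P$ on which it is defined.

By (1), the kernel of any signal is available. Compositions of available operations are available. We also have a *limit rule*: if available operations converge in $\ell^1$ from each state and satisfy (1) with common constants, then their limit is available. Indeed, the image laws converge in $\ell^1$ and have bounded moments of every order. The rule applies in particular to operations that increase $|z|$ by at most a fixed amount.

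Switching on one reaction at a time, we can therefore:

- *inject* a Poisson number of molecules into any species;
- *move* or *remove* each molecule of a species independently, with any probability (one, unless stated otherwise);
- run any reaction for a finite time;
- *complete* a second-order or splitting reaction, that is, run it until it can no longer fire.

**Lemma 2.** *If the network has an ordinary reaction, then one of the following reactions, on two non-storage species, can be run and completed:*
$$
\begin{gathered}
\text{(a) }X+Y\to X,\qquad \text{(b) }X+Y\to2X,\\
\text{(c) }2X\to X+Y,\qquad \text{(d) }2X\to Y,\qquad \text{(e) }2X\to2Y.
\end{gathered}
$$

*Proof.* Call a product species *new* if it is not a reactant. Alternate short runs of the reaction with moving or removing a new species. By Lemma 1, this redirects or deletes that product.

Suppose the reactants are $X+Y$. A single product gives (a), after redirection or renaming. Two equal products give (b) in the same way. Two distinct products include a new one, which we delete to return to the first case.

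Suppose the reactants are $2X$. Then the products are $X+Y$, $Y$, $2Y$ or $Y+W$. In the last case we delete $W$. ∎

### B. Producing single molecules

**Lemma 3.** *Given a coalescence or one of (a)–(e), the operation that replaces the count $n$ of $X$ by $\min(n,1)$ is available, without using storage species.*

*Proof.* For coalescence, complete the reaction. For (c), complete it and remove $Y$.

For (d), complete the reaction and move $Y$ to $X$. This maps $n$ to $\lceil n/2\rceil$, and we iterate.

For (a), move each molecule to $Y$ with probability $1/2$, complete the reaction and move $Y$ back. This round never increases the count or empties a nonempty pool. From $n\ge2$ it decreases the count with positive probability. Its iterates converge to the desired operation.

For (e), completion puts $2\lfloor n/2\rfloor$ molecules in $Y$. Remove each with probability $h$ and move the rest back. By Lemma 1, repeating this as $h\to0$ gives the pure death chain with rate $2\lfloor n/2\rfloor$. From any $n\ge1$, this chain is absorbed at $1$.

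For (b), consider the round that moves each molecule of $X$ to $Y$ with probability $\varepsilon$ and then completes the reaction. With probability $\varepsilon^n$ the whole pool passes to $Y$, where it stays in later rounds. Otherwise it all returns to $X$. Perform $\lceil\varepsilon^{-3/2}\rceil$ rounds and let $\varepsilon\to0$. In the limit, a single molecule ends in $Y$, while a pool with $n\ge2$ ends in $X$.

Now remove each molecule of $X$ with probability $h$ and move $Y$ back. As for (e), we obtain a death chain absorbed at $1$, this time with rate $n\mathbf 1\{n\ge2\}$. ∎

**Proposition 3.** *The following operations are available. They leave $R$ untouched, and their output is independent of it.*

1. *Producing one molecule with probability $1/2$, and none otherwise, if the network has an annihilation.*
2. *Producing exactly one molecule without using storage species, if the network has a coalescence or an ordinary reaction.*
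3. *Producing exactly one molecule using $C$ and $C'$, if the network has a mutual annihilation together with a catalysis or a splitting.*

*Proof.* For 1), inject a $\mathrm{Poisson}(\lambda)$ number $n$ of molecules into $X$. Completing $2X\to\emptyset$ leaves $n\bmod2$. With $X+Y\to\emptyset$, the same result is obtained in the limit by repeatedly dividing the pool at random between $X$ and $Y$, completing the reaction, and pooling the survivors. Now let $\lambda\to\infty$.

For 2), inject $\mathrm{Poisson}(\lambda)$ molecules, apply Lemma 3 and let $\lambda\to\infty$.

For 3), write the annihilation as $X+Y\to\emptyset$. To *annihilate* means to complete it.

*Catalysis.* Let $C$ hold $n$ molecules. Use them as catalysts to make $\mathrm{Poisson}(\lambda n)$ products, return them to $C$, and move the products to $Y$. Inject $\mathrm{Poisson}(\varepsilon)$ molecules into $X$, annihilate, remove $Y$, and move $X$ to $C$.

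This adds at most a $\mathrm{Poisson}(\varepsilon)$ number of molecules to $C$, so the limit rule applies as $\lambda\to\infty$. The limit adds $\mathrm{Poisson}(\varepsilon)$ molecules if $n=0$ and none otherwise. Iterating from $n=0$ gives a $\mathrm{Poisson}(\varepsilon)$ variable conditioned to be positive. As $\varepsilon\to0$, it tends to $1$ with all moments.

*Splitting.* Completing a splitting reaction and pooling its products doubles a pool exactly. Consider the following round.

1. Inject $\mathrm{Poisson}(\varepsilon)$ molecules, double them, and put them in $C'$.
2. Move each molecule of $C'$ to $Y$ with probability $\delta$. Let $H$ be the number moved.
3. Double the content of $Y$ a total of $j$ times, returning it to $Y$.
4. Move $C$ to $X$, annihilate, and move $X$ back to $C$.
5. Inject $\mathrm{Poisson}(2^{j-1})$ molecules into $X$, annihilate, and remove $Y$.
6. Move $C'$ to $Y$, annihilate, remove $X$, and move $Y$ to $C$.

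The net gain is at most twice a $\mathrm{Poisson}(\varepsilon)$ variable, so we may let $j\to\infty$. If $H\ge1$, step 4 destroys the old content of $C$, step 5 leaves $X$ empty, and step 6 transfers $C'$ to $C$. If $H=0$, the content of $C$ is kept and that of $C'$ is destroyed.

Iterating the limiting round gives $C$ the law of the content of $C'$ after step 2, conditioned on $H\ge1$. As $\varepsilon\to0$, this law tends with all moments to a Bernoulli law with parameter $2\delta(1-\delta)/(2\delta-\delta^2)$. Finally let $\delta\to0$. ∎

### C. Producing prescribed distributions

**Proposition 4.**

1. *If the network has a mutual annihilation, every half-thinned law is approximately reachable.*
2. *If it has an ordinary reaction, or if it has a mutual annihilation and is of type (L3), every law on $\mathbb N$ with finite moments is approximately reachable.*

*Proof.* By truncation, it suffices to treat a law $\pi$ on $\{0,\dots,N\}$, or its half-thinning.

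*Mutual annihilation, (a) and (b).* A *reset* empties $R$ with a prescribed probability, independently of its content, and otherwise leaves it unchanged. We first show that resets are available.

For (a) or (b), move $R$ to $Y$ and inject $\mathrm{Poisson}(\lambda)$ molecules into $X$. Complete the reaction, remove $X$, and move $Y$ back to $R$. This is a reset with probability $1-e^{-\lambda}$.

For mutual annihilation, inject Poisson numbers of molecules with means $\lambda$ and $\lambda+y\sqrt{2\lambda}$ into $X$ and $Y$. Annihilate and remove $X$. Then move $R$ to $X$, annihilate, remove $Y$, and move $X$ back to $R$. By the central limit theorem, as $\lambda\to\infty$ this tends to a reset with probability $\Phi(y)$, where $\Phi$ is the standard normal distribution function.

Suppose that single molecules can be produced, and argue by induction on $N$. If $\pi(0)<1$, first give $R$ the law $n\mapsto\pi(n+1)/(1-\pi(0))$. Then add one molecule and reset with probability $\pi(0)$. The result has law $\pi$. If each molecule is instead added with probability $1/2$, the same procedure gives the half-thinning of $\pi$.

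With Proposition 3, this proves 1), and 2) for (a) and (b). It also proves 2) for mutual annihilation, because every network of type (L3) satisfies the hypothesis of part 2) or 3) of Proposition 3.

*Reaction (c).* Inject a $\mathrm{Poisson}(\lambda)$ number $n$ of molecules into $X$. In each round, complete the reaction, either move $X$ to $R$ or remove it, and then move $Y$ to $X$. Round $j$ extracts one molecule exactly when $n\ge j$. If we keep the molecules of rounds $j_1<\dots<j_N$, then
$$\mathbb P[R\ge i]=\mathbb P[n\ge j_i],\qquad i=1,\dots,N.$$
The largest atom of $\mathrm{Poisson}(\lambda)$ tends to zero as $\lambda\to\infty$. We can therefore choose the $j_i$ so that these probabilities converge to the tails of $\pi$.

*Reactions (d) and (e).* Let $C$ hold $b\in\{0,1\}$ molecules. Produce one molecule in $X$, move $C$ to $X$, and complete the reaction. Now $X$ holds $1-b$ molecules, and $Y$ is nonempty exactly when $b=1$. Move $X$ to $R$, move $Y$ to $X$, apply Lemma 3, and move $X$ to $C$. This round adds $1-b$ to $R$ and restores $b$.

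Start with $b=1$ and perform $N$ rounds. Before each round, remove the molecule in $C$ with a chosen probability. Then $R$ counts the rounds performed after that molecule has disappeared. The removal probabilities can give this number any law on $\{0,\dots,N\}$. ∎

## V. The reachable set of fully actuated networks

We can now show that the bounds of Section III are the only constraints.

**Theorem 1 (Classification).** *Suppose that Assumptions 1 and 2 hold. Then*
$$\mathcal R=\{(\mu,v)\in\mathbb R^2\mid \mu\ge0,\ \ \underline v(\mu)\le v\le\overline v(\mu)\}.$$
*Moreover:*

1. *if the network has an ordinary reaction, or has a mutual annihilation and is of type (L3), every law on $\mathbb N$ with finite moments is approximately reachable;*
2. *if it has a mutual annihilation and is of type (L2), the approximately reachable laws are exactly the half-thinned ones.*

*Proof.* Statement 1) is part of Proposition 4. Statement 2) follows from Propositions 1 and 4, once we know that the half-thinned laws form a closed set. If such laws converge with all moments, the corresponding variables $L$ have bounded moments. A subsequence of them converges, so the limit is half-thinned.

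Propositions 1 and 2 give one inclusion for $\mathcal R$. For the other, fix $\mu>0$; the case $\mu=0$ follows by closure.

Suppose that $(\mu,v)\in\mathcal R$. Keep each molecule with probability $q$ and inject $\mathrm{Poisson}((1-q)\mu)$ new ones. The mean is unchanged, and the variance becomes $\mu+q^2(v-\mu)$. Thus $\mathcal R$ contains the segment from $(\mu,v)$ to $(\mu,\mu)$. It remains to approach the two extreme variances. For (L1) and (U1), a Poisson injection does this.

Set $p=1/2$ in case (L2) and $p=1$ in case (L3). By Proposition 3, followed by random removal, we can add to $R$ independent Bernoulli variables with any parameters not exceeding $p$. Take $\lfloor\mu/p\rfloor$ of them with parameter $p$ and one with parameter $p\{\mu/p\}$. Their sum has mean $\mu$ and variance
$$(1-p)\mu+p^2\varphi(\mu/p)=\underline v(\mu).$$

In case (U2), use coalescence to collect exactly two molecules in $C$. Expose them to self-annihilation for a time such that they survive with probability $\mu/(2m)$, and add the survivors to $R$. Repeating this $m$ times gives mean $\mu$ and variance $2\mu-\mu^2/m$. Let $m\to\infty$.

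In case (U3), the network has an ordinary reaction, a mutual annihilation or a branching reaction. In the first two cases, Proposition 4 gives laws with mean $\mu$ and arbitrarily large variance.

In the third case, repeatedly run the branching reaction for unit time and move all its products to the reactant species. The progeny $\xi$ of one molecule can thus be given an arbitrarily large mean $B$. Starting from $\mathrm{Poisson}(\mu/B)$ molecules, we obtain mean $\mu$ and variance $(\mu/B)\mathbb E[\xi^2]\ge\mu B$. ∎

Since (U2) implies (L3), at most seven sets occur. The following table shows that all seven do.

| Example of non-monomolecular reactions | Type | Reachable set |
|---|---|---|
| none | L1, U1 | $v=\mu$ |
| $X\to X+Y$ | L1, U3 | $v\ge\mu$ |
| $2X\to\emptyset$ | L2, U1 | $\mu/2+\varphi(2\mu)/4\le v\le\mu$ |
| $X+Y\to\emptyset$ | L2, U3 | $v\ge\mu/2+\varphi(2\mu)/4$ |
| $2X\to X$ | L3, U1 | $\varphi(\mu)\le v\le\mu$ |
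| $2X\to X$ and $2X\to\emptyset$ | L3, U2 | $\varphi(\mu)\le v\le2\mu$ |
| $X+Y\to W$ | L3, U3 | $v\ge\varphi(\mu)$ |

**Remark 1.** The sets do not depend on the rate constants or on the number of species. All our constructions are limits of ON–OFF signals with finitely many switches. By rescaling time, a free horizon is equivalent here to a fixed horizon with signals of arbitrary amplitude.

## VI. The reachable set with a single input

We now turn to the opposite situation, with one species, one bounded signal and a fixed horizon. Assumptions 1 and 2 are replaced by the following.

**Assumption 3.** The count $X(t)$ starts at $0$. It increases by one at rate $k\,u(t)$, with $k>0$ and $u:[0,T]\to[0,1]$ measurable. It decreases by one at rate $d(X(t))$, where $d$ is nondecreasing and $d(0)=0$.

A *pulse* is the indicator of an interval $[a,c]\subset[0,T]$. It is *early* if $a=0$ and *late* if $c=T$.

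### A. Comparing signals

Call a pair $(h,g)$ of functions of polynomial growth on $\mathbb N$ *ordered* if $h$ is nondecreasing and nonconstant, and
$$\nabla h(m)\nabla g(n)\ge\nabla h(n)\nabla g(m)\qquad\text{for all }m<n. \tag{3}$$

**Proposition 5.** *Let Assumption 3 hold, with $d$ convex, and let $(h,g)$ be ordered. For every signal $u$ there are an early and a late pulse that give the same value of $\mathbb E[h(X(T))]$ as $u$ and satisfy*
$$\mathbb E_{\rm early}[g(X(T))]\le\mathbb E_u[g(X(T))]\le\mathbb E_{\rm late}[g(X(T))].$$
*If $d$ is concave, the inequalities are reversed.*

*Proof.* *Step 1: the effect of one extra molecule.* Conditioning on the production times gives
$$\mathbb E_u[g(X(T))]=e^{-k\int u}\sum_{j\ge0}\frac{k^j}{j!}\int_{[0,T]^j}g_j(t_1,\dots,t_j)\prod_i u(t_i)\,dt,$$
where $g_j$ is the conditional expectation and is bounded by a polynomial in $j$. This functional is continuously differentiable on $L^1$. Its gradient at time $t$ is $k\psi_g(t)$, where $\psi_g(t)$ is the expected change of $g(X(T))$ caused by adding one molecule at time $t$.

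Couple the processes with and without this molecule. Their difference is $1$ until it vanishes, which happens at rate $\nabla d(X)$. Hence
$$\psi_g(t)=\sum_nJ_t(n)\nabla g(n),\qquad
J_t(n):=\mathbb E\Big[\mathbf 1\{X(T)=n\}\,e^{-\int_t^T\nabla d(X(s))\,ds}\Big].$$
In particular, $\psi_g$ is continuous in $t$. If $\int u>0$, then all $J_t(n)$ are positive, and so $\psi_h>0$.

*Step 2: the ratio $\rho:=\psi_g/\psi_h$ is nondecreasing.* For nonnegative sequences, write $p\preceq q$ if $p(m)q(n)\ge p(n)q(m)$ for all $m<n$. This relation is preserved by each of the following:

- multiplying both sequences by the same nonnegative function;
- multiplying $p$ alone by a nonnegative nonincreasing function;
- applying the same birth–death transition kernel to both.

The first two are immediate. The third follows from the Cauchy–Binet formula, since birth–death kernels have nonnegative $2\times2$ minors [17]. Indeed, such a minor is the probability that two independent copies reach the prescribed ordered states without meeting. Its proof, by exchanging the paths at their first meeting, also applies to time-varying rates.

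Fix $t<t'$ and replace the integrals in $J_t$ and $J_{t'}$ by Riemann sums on a common grid containing $t$ and $t'$. Both sequences are then built from the law of $X(t)$ by the same kernels and multiplications. The only difference is that $J_t$ receives extra factors $e^{-\Delta s\,\nabla d}$ on $[t,t']$. These are nonincreasing because $d$ is convex. Refining the grid gives $J_t\preceq J_{t'}$.

The Cauchy–Binet formula and (3) now yield $\psi_h(t)\psi_g(t')\ge\psi_g(t)\psi_h(t')$, as claimed.

*Step 3: deforming the signal.* Suppose first that $u$ is continuous, with values in $(0,1)$. For $a\le c$, let $u_{a,c}$ equal $1$ on $[0,a)$, $u$ on $[a,c)$ and $0$ on $[c,T]$. Let $H(a,c)$ and $G(a,c)$ be the corresponding expectations of $h$ and $g$. For $c>0$,
$$\partial_aH=k(1-u(a))\psi_h(a)>0,\qquad \partial_cH=k\,u(c)\psi_h(c)>0,$$
where $\psi_h$ is computed for $u_{a,c}$. The derivatives of $G$ are given by the same expressions with $\psi_g$.

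There is a unique $\tau$ with $H(\tau,\tau)=H(0,T)$. For each $a\in[0,\tau]$ there is a unique $c(a)\in[a,T]$ with $H(a,c(a))=H(0,T)$. This continuous curve joins $u$ to the early pulse of length $\tau$. By the implicit function theorem, for $0<a<\tau$,
$$\frac{d}{da}G(a,c(a))=k(1-u(a))\,\psi_h(a)\,\big[\rho(a)-\rho(c(a))\big]\le0.$$
This proves the first inequality. Exchanging the values $0$ and $1$ in the definition of $u_{a,c}$ proves the second.

A general signal is an $L^1$ limit of such signals, and we pass to a subsequence along which the pulse lengths converge. If $d$ is concave, the extra factors in Step 2 are nondecreasing. Then $\rho$ is nonincreasing, and the inequalities are reversed. ∎

### B. The exact set

Let $\mu_{\max}$ be the mean produced by $u\equiv1$. By Step 1, the mean increases strictly when a pulse is extended. Each $\mu\in[0,\mu_{\max}]$ is therefore produced by exactly one early pulse and one late pulse. Denote their variances by $v_{\rm early}(\mu)$ and $v_{\rm late}(\mu)$.

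**Theorem 2 (Single input).** *Let Assumption 3 hold, with $d$ convex. The set of mean–variance pairs attainable at time $T$ is*
$$\{(\mu,v)\mid 0\le\mu\le\mu_{\max},\ \ v_{\rm early}(\mu)\le v\le v_{\rm late}(\mu)\},$$
*and each of its points is attained by a single pulse. If $d$ is concave, the same holds with "early" and "late" exchanged.*

*Proof.* Proposition 5 with $h(n)=n$ and $g(n)=n^2$ gives one inclusion.

For the other, let the late pulse with mean $\mu$ start at $a^\star$. For every $a\in[0,a^\star]$, exactly one pulse starting at $a$ has mean $\mu$, and it depends continuously on $a$. These pulses join the early pulse to the late one, so their variances take all intermediate values. ∎

### C. The noise floor

Let degradation consist of mass action reactions $jX\to(j-1)X$, so that
$$d(n)=\sum_{j=1}^\kappa\gamma_j(n)_j,\qquad \gamma_j\ge0,\quad\gamma_\kappa>0,\quad\kappa\ge2. \tag{4}$$
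This function is convex. Let $D(t)$ be the pure death process started from infinity, that is, the monotone limit as the initial count grows. For $n\ge\kappa-1$,
$$\mathbb P[D(t)>n]=\mathbb P[T_n>t],\qquad T_n:=\sum_{j>n}E_j/d(j), \tag{5}$$
where the $E_j$ are independent standard exponential variables.

Since $\mathbb E[T_n^i]\le i!\,\mathbb E[T_n]^i=O(n^{-i})$, the variable $D(t)$ has finite moments for $t>0$. Its mean $m(t)$ decreases continuously and strictly from infinity to a limit not exceeding $\kappa-1$. For $\mu>\kappa-1$, let $V(\mu)$ be the variance of $D(t)$ at the time when $m(t)=\mu$.

**Corollary 1.** *Let Assumption 3 and (4) hold, and let $\mu>\kappa-1$. The infimum of the variance at mean $\mu$, over all $k$, $T$ and $u$, equals $V(\mu)$. Moreover,*
$$\lim_{\mu\to\infty}\frac{V(\mu)}{\mu}=\frac1{2\kappa-1}.$$

*Proof.* Fix $T$ with $m(T)<\mu$. For large $k$, let $\tau_k$ be the length of the early pulse with mean $\mu$. If $k\tau_k$ were bounded along a subsequence, we would have $\mu\le m(T-\tau_k)\to m(T)$, a contradiction. Hence $k\tau_k\to\infty$.

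It follows that $X(\tau_k)\to\infty$ in probability. Indeed, for any fixed $A$, the last $A/k$ time units of the pulse contain $\mathrm{Poisson}(A)$ births, while the death rate is bounded below any fixed level.

Along a subsequence, $T-\tau_k$ converges to some $t$. We have $t>0$, since otherwise the mean would diverge. Then $X(T)$ converges in law to $D(t)$ and is eventually dominated by $D(t/2)$. Thus $m(t)=\mu$, and $v_{\rm early}(\mu)\to V(\mu)$ as $k\to\infty$.

Any given production profile, preceded by an OFF period, is admissible for all large $T$ and $k$. By Theorem 2, its variance is at least $V(\mu)$. This proves the first claim.

For the limit, let $t\to0$ and let $n$ be the least integer with $\mathbb E[T_n]\le t$. For fixed $y$, set $n_y:=\lfloor n+y\sqrt n\rfloor$. Then
$$t-\mathbb E[T_{n_y}]=\frac{(y+o(1))\,n^{1/2-\kappa}}{\gamma_\kappa},\qquad
\mathbb V[T_{n_y}]\sim\frac{n^{1-2\kappa}}{\gamma_\kappa^2(2\kappa-1)}.$$
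By (5) and Lyapunov's central limit theorem, $(D(t)-n)/\sqrt n$ tends in law to a centered normal variable with variance $1/(2\kappa-1)$.

The fourth central moment of $T_j$ is at most $9\,\mathbb V[T_j]^2$. Markov's inequality in (5) therefore gives
$$\mathbb P[|D(t)-n|>x]=O(n^2/x^4),\qquad \sqrt n\le x\le n/2,$$
and monotonicity extends this to $x\le n$. For $x>n$, the same inequality gives $O(n^{4\kappa-4}x^{2-4\kappa})$, which is again $O(n^2/x^4)$. Hence $(D(t)-n)^2/n$ is uniformly integrable. We conclude that $m(t)\sim n$ and $\mathbb V[D(t)]\sim n/(2\kappa-1)$. ∎

## VII. Consequences for single cells

We now consider the probability that the final count of the species of interest lies in a nonempty target set $\mathcal T\subset\mathbb N$. Let $\mathcal P^\star_{\mathcal T}$ be its supremum over the admissible signals.

**Corollary 2.**

1. *In case 1) of Theorem 1, $\mathcal P^\star_{\mathcal T}=1$.*
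2. *In case 2) of Theorem 1,*
$$\mathcal P^\star_{\mathcal T}=\sup_{L\in\mathbb N}\ 2^{-L}\sum_{n\in\mathcal T}\binom Ln.$$
*In particular, $\mathcal P^\star_{\{n\}}=4^{-n}\binom{2n}{n}$.*
3. *Under Assumption 3, with fixed $T$ and $\mathcal T=\{n_1,\dots,n_2\}$, the supremum is attained by an early pulse if $d$ is convex, and by a late pulse if $d$ is concave.*

*Proof.* Parts 1) and 2) follow from Theorem 1, since the probability is linear in the law and $2^{-L}\binom Ln$ is maximal at $L=2n$.

For 3), the zero signal is optimal if $n_1=0$. Otherwise, the pair $h=\mathbf 1\{n\ge n_1\}$, $g=\mathbf 1\{n>n_2\}$ is ordered, and the target probability is $\mathbb E[h]-\mathbb E[g]$. By Proposition 5, it suffices to maximize over pulses of the stated kind. The maximum is attained by continuity in the pulse length. ∎

## VIII. Gene expression examples

### A. Pairwise protein degradation

Consider transcription $\emptyset\to M$, translation $M\to M+P$, and first-order degradation of $M$ and $P$. This network is of type (L1), so no signal makes the protein sub-Poissonian.

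Adding $2P\to\emptyset$ gives a network of type (L2), whose moment equations are not closed. Proposition 1 nevertheless shows that
$$\mathbb V[P]\ge\tfrac12\mathbb E[P]+\tfrac14\varphi(2\mathbb E[P])$$
at all times, for all rate constants, and whichever reactions are controlled.

### B. The effect of one storage species

Consider controlled production $\emptyset\to P$, and $2P\to P$ with $d(n)=n(n-1)/2$. Then $D(t)$ is the number of lineages in Kingman's coalescent, whose mean is [21]
$$m(t)=\sum_{j\ge1}(2j-1)e^{-j(j-1)t/2}.$$
Since $m'=-\mathbb E[D(D-1)]/2$, the noise floor of Corollary 1 is the explicit curve
$$\mu=m(t),\qquad v=-2m'(t)+m(t)-m(t)^2,\qquad t>0.$$
Its Fano factor tends to $1/3$ at large means. The linear noise value at stationarity under a constant signal is $1/2$ [22].

Now add maturation $P\to F$ into a stable species, and control the three reactions separately. Inject many molecules of $P$, let them coalesce to one, and convert it into $F$. Repeating this $n$ times gives $F=n$ with variance arbitrarily close to zero. With one storage species, the floor has disappeared.

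## IX. Conclusion

In this paper we have: i) derived variance bounds that hold for every signal in bimolecular networks satisfying Assumption 1; ii) shown that they give the exact closed reachable set under full actuation, where any ordinary second-order reaction makes every law with finite moments approximately reachable; iii) determined the finite-horizon reachable set of one species with controlled production and convex or concave degradation; and iv) derived the consequences for single cells stated in Corollary 2.

The classification does not cover inflows that create several molecules at once. For networks with several species and only a few signals, our bounds remain valid but need not be attained. It would be useful to know how many switches a given accuracy requires, and how much of the reachable set survives when the storage species degrade at a fixed rate.
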